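# Sharp limits on estimating the consensus time of exact penalty neurodynamic approaches over weighted graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurodynamic approaches that enforce agreement by an exact penalty reach consensus in finite time. This paper determines how accurately that time can be estimated in advance. We consider $N$ agents with scalar states and convex local costs on a connected undirected weighted graph, with no active set constraint. The local subgradients may use at most a fraction $\theta<1$ of the weight of any cut, and we put $\rho=2/(1-\theta)$. First, one linear program is shown to give the consensus time within the factor $\rho^{N-1}-1$, whatever the weights. Then this factor is proved to be essentially optimal. For every fixed rational $\theta\in[0,1)$ and every $\delta\in(0,1)$, estimating the time within $\rho^{N-N^\delta}$ is PSPACE-hard, even for linear costs on graphs of maximum degree three. The case without costs is the signum consensus protocol, that is, the total variation flow on a weighted graph. The hard instances have exponentially large weight ratios, whereas linear costs with polynomially bounded ratios admit accurate estimates in polynomial time. Moreover, a weaker exponential estimate is proved for vector states. Finally, the construction yields exponentially many switching events on weighted graphs. It also shows that the convergence time for Least Absolute Deviation problems with small integer matrices is PSPACE-hard to estimate, even on unweighted communication graphs.

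**Keywords** Distributed convex optimization · Exact penalty · Finite-time consensus · Total variation flow · Computational complexity

## Introduction

In distributed optimization, the agents of a network minimize the sum of their private costs and must agree on the minimizer. Neurodynamic approaches solve such problems by continuous dynamics that a circuit can realize. Since these circuits are intended for real-time use, one wants to know beforehand how long they will take to settle.

Exact penalties make this question precise, because they produce convergence in finite time [9]. They were applied to the consensus constraint in [1, 15, 21]. Luan, Wen and Qin [16] used such a penalty in place of the graph Laplacian for nonsmooth problems with inequality and set constraints, and so avoided auxiliary variables. They proved convergence to an optimal point, and observed fast convergence of a discrete-time version on an ill-conditioned Least Absolute Deviation problem. They gave no estimate of the convergence time.

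Settling times have been studied mainly for the penalty term alone, which generates the signum consensus protocol. Finite-time consensus of discontinuous gradient flows was analyzed in [8]. The authors of [14] obtained a worst-case bound on the consensus time over weighted digraphs with bounded disturbances. On undirected graphs the protocol is also known as the total variation flow. Its extinction time is bounded above through a Poincaré constant [4] and below by a dual norm of the initial state [5, 12]. This upper bound can exceed the true time by an arbitrarily large factor, even for three agents.

On the side of complexity, polynomial-space computations have been embedded in Lipschitz differential equations [11], online gradient descent [6] and majority dynamics on digraphs [7]. Closest to our method are [18, 19], where a clock and rapidly decreasing weights make a symmetric Hopfield network simulate an asymmetric one. Those networks store bits in the wells of a nonconvex energy. An exact penalty network has a convex energy and a nonexpansive flow, so it cannot store bits in this way.

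As far as we know, the complexity of estimating its consensus time has not been determined. The contributions of this paper are the following. The first three concern an inactive set constraint and a fixed penalty margin $\theta<1$, defined in Assumption 1, with $\rho=2/(1-\theta)$.

1. For scalar states, the dual norm of the initial state determines the consensus time within the factor $\rho^{N-1}-1$, and this constant is sharp (Theorem 1 and Corollary 1). For vector states, the factor $(4\rho)^{2N-2}$ holds in every dimension (Theorem 2).

2. The main result is that no efficient method does essentially better on weighted graphs, unless $\mathrm{P}=\mathrm{PSPACE}$. For rational $\theta$ and any $\delta\in(0,1)$, estimating the time within $\rho^{N-N^\delta}$ is PSPACE-hard (Theorem 3). Thus, for scalar states, the base $\rho$ is the exact threshold. The same limit applies to efficiently checkable Lyapunov certificates, unless $\mathrm{NP}=\mathrm{PSPACE}$.

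3. The hardness requires widely different weights. For scalar states and linear costs, the time can be approximated at a cost polynomial in the weight ratio (Proposition 4). With unrestricted weights, a single edge can switch exponentially often (Corollary 3).

4. For the approach of [16] on any connected unweighted graph, the time needed to solve a Least Absolute Deviation problem in $\mathbb R^n$ is PSPACE-hard to estimate within $2^{n^{1/5}}$. This holds even for matrices with entries in $\{-1,0,1,2\}$ (Theorem 4).

"Preliminaries" collects notation and three known results, and "Problem description and equivalent form" introduces the dynamics. The estimates and the hardness theorem are proved in "Main results". "Applications" treats switching events and Least Absolute Deviation problems. The last section lists some open questions.

## Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, which for matrices is the Frobenius norm, and $\mathrm{Sgn}$ for its subdifferential. On $\mathbb R$, $\mathrm{Sgn}(u)=\{\operatorname{sgn}u\}$ for $u\ne0$ and $\mathrm{Sgn}(0)=[-1,1]$. Also $u^+=\max\{u,0\}$, and $\operatorname{meas}$ is Lebesgue measure. For $\mathbf x=\mathrm{col}(x_1,\dots,x_N)$ with $x_i\in\mathbb R^n$, the vector $\tilde{\mathbf x}$ is obtained by subtracting the average from each $x_i$. Differential relations hold almost everywhere. Inputs of algorithms are rational numbers written in binary.

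Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected graph with $N\ge2$ nodes and edge weights $a_{ij}>0$. The least weight is $a_{\min}$ and the sum of the weights is $a_\Sigma$. For $U\subseteq\mathcal V$, the total weight of the edges leaving $U$ is $c(U)$. Define

$$J(\mathbf x)=\sum_{\{i,j\}\in\mathcal E}a_{ij}\|x_i-x_j\|,\qquad \|\mathbf v\|_*=\max\{\langle\tilde{\mathbf v},\mathbf z\rangle:J(\mathbf z)\le1\}.$$

Since $J$ is a seminorm that vanishes exactly at consensus, every $\mathbf w\in\partial J(\mathbf x)$ satisfies $\tilde{\mathbf w}=\mathbf w$, $\|\mathbf w\|_*\le1$ and $\langle\mathbf w,\mathbf x\rangle=J(\mathbf x)$. The inequalities $\|\tilde x_i\|\le J(\mathbf x)/a_{\min}$ and $J(\mathbf z)\le\sqrt2a_\Sigma\|\mathbf z\|$ give

$$a_{\min}\|\tilde{\mathbf x}\|\le\sqrt N\,J(\mathbf x),\qquad \|\tilde{\mathbf v}\|\le\sqrt2\,a_\Sigma\|\mathbf v\|_*.\tag{1}$$

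**Proposition 1** [3] *Let $h:\mathbb R^d\to\mathbb R$ be convex. From each initial point, $\dot x\in-\partial h(x)$ has a unique solution on $[0,\infty)$, and it is Lipschitz. If $\dot u\in-\partial h(u)+e(t)$ and $u(0)=x(0)$, then $\|u(t)-x(t)\|\le\int_0^t\|e(s)\|\,ds$.*

**Proposition 2** [1] *If $n=1$, then*

$$\|\mathbf v\|_*=\max_{\emptyset\ne U\subsetneq\mathcal V}\frac{\left|\sum_{i\in U}\tilde v_i\right|}{c(U)}.$$

For $n=1$, the definition of $\|\mathbf v\|_*$ is a linear program, so this number can be computed in polynomial time.

**Proposition 3** [20] *It is PSPACE-complete to decide the truth of*

$$\Psi=\forall b_q\,\exists b_{q-1}\cdots\forall b_2\,\exists b_1\ \psi(b_1,\dots,b_q),$$

*where $q\ge2$ is even and $\psi$ is in conjunctive normal form.*

## Problem description and equivalent form

Consider the problem

$$\min\ \sum_{i=1}^Nf_i(x)\quad\text{s.t.}\quad g_i(x)\le0\ \ (i\in\mathcal V),\quad x\in\Omega,\tag{2}$$

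where the $f_i$ and the components $g_{il}$ of $g_i$ are finite convex functions, and $\Omega\subseteq\mathbb R^n$ is closed and convex. For $\sigma>0$ put

$$\varphi_i=f_i+\sigma\sum_lg_{il}^+,\qquad\varphi(\mathbf x)=\sum_i\varphi_i(x_i),\qquad h=\varphi+J.$$

The continuous-time approach of [16] is

$$\dot{\mathbf x}\in-\mathbf x+\mathcal P_{\Omega^N}\big(\mathbf x-\partial h(\mathbf x)\big),\tag{3}$$

where $\mathcal P$ is the projection operator and all edges have weight $\sigma^2$. We allow arbitrary weights.

As long as $\mathbf x-\partial h(\mathbf x)\subseteq\Omega^N$, the projection is inactive and (3) is equivalent to $\dot{\mathbf x}\in-\partial h(\mathbf x)$. For agent $i$ this reads

$$\dot x_i=-\xi_i+\sum_{j:\{i,j\}\in\mathcal E}a_{ij}s_{ij},\qquad\xi_i\in\partial\varphi_i(x_i),\quad s_{ij}=-s_{ji}\in\mathrm{Sgn}(x_j-x_i).\tag{4}$$

We study (4), and return to (3) in Theorem 4. A *network* consists of a weighted graph, the costs $\varphi_i$ and an initial state.

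**Assumption 1** There is $\theta\in[0,1)$ such that $\|\boldsymbol\xi\|_*\le\theta$ for all $\mathbf x$ and all $\boldsymbol\xi\in\partial\varphi(\mathbf x)$.

**Remark 1** Assumption 1 says that the consensus penalty is exact with a margin, and the estimates below use it only along the trajectory. It holds if $\|\xi_i\|\le L'$ and $NL'\le\theta a_{\min}$. The conditions of [16] give $\sigma^2>2(1+\sigma)NL$ with subgradient bound $L'=(1+\sigma)L$, which corresponds to $\theta=1/2$. Without costs one can take $\theta=0$.

**Definition 1** The *consensus time* is $T=\inf\{t\ge0:\tilde{\mathbf x}(t)=0\}$. An *estimate within the factor $F$* is a number $\hat T$ with $T\le\hat T\le FT$.

We use the notation

$$\Gamma=\|\mathbf x(0)\|_*,\qquad\tau(t)=\Gamma+(1+\theta)t,\qquad\beta=\frac{1-\theta}{1+\theta},\qquad\rho=\frac2{1-\theta}=1+\frac1\beta .$$

If $\Gamma=0$ then $T=0$, so we assume $\Gamma>0$ in the proofs.

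**Lemma 1** *Under Assumption 1, $T$ is finite and consensus persists after $T$. For $t<T$,*

$$\frac{d}{dt}\|\tilde{\mathbf x}\|\le-(1-\theta)\frac{J(\mathbf x)}{\|\tilde{\mathbf x}\|},\qquad\|\mathbf x(t)\|_*\le\tau(t),\tag{5}$$

$$\frac{\|\tilde{\mathbf x}(t)\|}{3a_\Sigma}\le T-t\le\frac{\sqrt N\,\|\tilde{\mathbf x}(t)\|}{(1-\theta)a_{\min}}.\tag{6}$$

*Moreover, $T\ge\Gamma/(1+\theta)$.*

**Proof** We have $\frac d{dt}\tilde{\mathbf x}=-\tilde{\boldsymbol\xi}-\mathbf w$ with $\mathbf w\in\partial J(\mathbf x)$. Hence $\frac12\frac d{dt}\|\tilde{\mathbf x}\|^2\le-(1-\theta)J(\mathbf x)$. This gives persistence and the first inequality in (5). With (1), it also gives the upper bound in (6).

Next, $\|\dot{\mathbf x}\|_*\le1+\theta$, so $\big|\|\mathbf x(t)\|_*-\Gamma\big|\le(1+\theta)t$. By (1), the speed of $\tilde{\mathbf x}$ is at most $3a_\Sigma$. The remaining claims follow. □

## Main results

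We first prove the estimates. We then construct networks that evaluate quantified formulas, and use them to show that the scalar estimate is essentially optimal.

### Estimates of the consensus time

**Theorem 1** *Let $n=1$. Under Assumption 1,*

$$\frac{\Gamma}{1+\theta}\le T\le\big(\rho^{N-1}-1\big)\frac{\Gamma}{1+\theta}.$$

*In particular, for rational $\theta$, an estimate within the factor $\rho^{N-1}-1$ can be computed in polynomial time from the weights and the initial state.*

**Proof** The lower bound is in Lemma 1. Identify each subset of $\mathcal V$ with its complement. Under symmetric difference, the resulting cuts form a vector space of dimension $N-1$ over $\mathbb F_2$, and $c(U\triangle U')\le c(U)+c(U')$.

Choose a basis greedily: $U_j$ is a cut of least weight outside the span of $U_1,\dots,U_{j-1}$. Put $c_j=c(U_j)$ and $R_j=c_1+\dots+c_j$, with $R_0=0$. Every cut in the span of $U_1,\dots,U_j$ has weight at most $R_j$. Consequently every cut satisfies $c(U)\le R_{N-1}$, and

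$$c(U)>R_{j-1}\ \Longrightarrow\ c(U)\ge c_j.\tag{7}$$

For $t<T$, let $U(t)=\{i:\tilde x_i(t)>0\}$ and $P(t)=\sum_i\tilde x_i(t)^+$. Every edge leaving $U(t)$ pulls this set downward with its full weight. By Proposition 2, Assumption 1 and (5),

$$\dot P=-c(U(t))-\sum_{i\in U(t)}\tilde\xi_i\le-(1-\theta)c(U(t)),\qquad\frac{P}{\tau}\le c(U(t)).\tag{8}$$

Thus $P/\tau$ decreases strictly on $[0,T]$, from a value at most $R_{N-1}$ to $0$.

Consider the time interval on which $R_{j-1}<P/\tau\le R_j$. There $c(U(t))\ge c_j$ by (7) and (8). Therefore

$$\tau\Big(\frac P\tau+\beta c_j\Big)=P+\beta c_j\tau$$

is nonincreasing. During this interval, $\tau$ is multiplied by at most

$$\frac{R_j+\beta c_j}{R_{j-1}+\beta c_j}\le1+\frac1\beta=\rho .$$

There are at most $N-1$ such intervals, so $\tau(T)\le\rho^{N-1}\Gamma$. □

The next construction shows that each agent can really contribute the factor $\rho$. Let $n=1$, $w>0$ and $0<\eta\le1$. A *tail* of length $K$ at an agent $p_0$ consists of new agents $p_1,\dots,p_K$, edges $\{p_{j-1},p_j\}$ of weight $w_j=w\eta^{j-1}$, and the linear cost

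$$\varphi(\mathbf x)=-\theta\sum_{j=1}^Kw_j\,(x_{p_j}-x_{p_{j-1}}).$$

If there is no other cost, then Assumption 1 holds and the average of the states is constant. The quantities $\zeta_j=w_j^{-1}\sum_{i=j}^Kx_{p_i}$ satisfy

$$\dot\zeta_j\in\theta+\mathrm{Sgn}(x_{p_{j-1}}-x_{p_j}),\qquad1\le j\le K.\tag{9}$$

**Lemma 2** *Consider a network with average zero whose only cost is that of a tail, and suppose $|\zeta_j(0)|\le2$ for all $j$. Let $t_1\ge0$, $\gamma\in\{0,1\}$ and $0<\omega\le1$. Assume that:*

1. *$\zeta_j(t_1)\ge(1+\theta)\gamma$ for all $j$;*
2. *$x_{p_0}>x_{p_1}$ on $(t_1,t_1+1-\gamma)$;*
3. *$\eta Q(2\rho)^{K+1}\le\omega$, where $Q=2(1+t_1+\rho^K)$.*

*Then $T>t_1-\gamma+\rho^K-\omega$.*

**Proof** Use the time variable $s=t-t_1+\gamma$, and put

$$\Theta_j(s)=\min\{(1+\theta)s,\ (1-\theta)(\rho^j-s)\}.$$

This function has its peak at $s=\rho^{j-1}$. Let $e_1=0$ and $e_{j+1}=2\rho(e_j+3\eta Q)$. We claim that $\zeta_j\ge\Theta_j-e_j$ for $s\ge\gamma$.

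For $j=1$, this follows from (9) and the first two hypotheses. Suppose it holds for some $j<K$. For $s\le\rho^K$, all $|\zeta_i|$ are at most $Q$ by (9). With $\zeta_{K+1}=0$, we get

$$x_{p_j}-x_{p_{j+1}}=w_j(\zeta_j-2\eta\zeta_{j+1}+\eta^2\zeta_{j+2})\ge w_j(\Theta_j-e_j-3\eta Q).$$

The right side is positive on $[\gamma,\rho^j]$, outside a set of measure at most $\rho(e_j+3\eta Q)$. Off this set $\dot\zeta_{j+1}=1+\theta=\dot\Theta_{j+1}$, and on it $\dot\zeta_{j+1}\ge\dot\Theta_{j+1}-2$. For $s>\rho^j$ we have $\dot\zeta_{j+1}\ge\theta-1=\dot\Theta_{j+1}$. Integration from $s=\gamma$ proves the claim.

Since $2\rho\ge4$, the recursion gives $e_K\le\eta Q(2\rho)^K<(1-\theta)\omega$. Hence $\zeta_K>0$ at $s=\rho^K-\omega$. At consensus all states are zero, so consensus has not been reached by then. □

**Corollary 1** *For every $N$ and $\theta$, the constant $\rho^{N-1}-1$ in Theorem 1 cannot be decreased.*

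**Proof** Attach a tail of length $N-1$ to a single agent. Choose the initial state with average zero and $\zeta_j(0)=1+\theta$ for all $j$. Then

$$\langle\mathbf x(0),\mathbf z\rangle=(1+\theta)\sum_jw_j(z_{p_j}-z_{p_{j-1}}),$$

so $\Gamma=1+\theta$. Apply Lemma 2 with $t_1=0$, $\gamma=1$, arbitrarily small $\omega$ and sufficiently small $\eta$. □

**Theorem 2** *Under Assumption 1, in every dimension $n$,*

$$\frac\Gamma{1+\theta}\le T\le(4\rho)^{2N-2}\frac\Gamma{1+\theta}.$$

**Proof** Let $\kappa=4/\beta\le4\rho$ and $m=2N-2$, and suppose that $\tau(T)>\kappa^m\Gamma$. Then the disjoint intervals

$$I_k=\{t:\kappa^k\Gamma\le\tau(t)\le2\kappa^k\Gamma\},\qquad0\le k<m,$$

lie in $[0,T)$. Regard $\tilde{\mathbf x}(t)$ as an $N\times n$ matrix $Y(t)$. Choose $t_k\in I_k$ minimizing $J(Y)/\|Y\|$, and put $Z_k=Y(t_k)/\|Y(t_k)\|$. Integrating (5) over $I_k$ gives

$$\beta\kappa^k\Gamma\,J(Z_k)\le\|Y(t_j)\|\qquad(j<k).$$

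For any $n\times n$ matrix $C$ with $\|C\|\le1$, we have $J(Z_kC)\le J(Z_k)$. Therefore, for $j<k$,

$$\|Z_k^{\mathsf T}Z_j\|=\max_{\|C\|\le1}\langle Z_j,Z_kC\rangle\le\frac{\tau(t_j)}{\|Y(t_j)\|}J(Z_k)\le\frac2\beta\kappa^{j-k}\le2^{j-k}.$$

The positive semidefinite matrix $S=\sum_kZ_kZ_k^{\mathsf T}$ annihilates the all-ones vector, so its rank is at most $N-1$. Also $\operatorname{tr}S=m$ and $\operatorname{tr}S^2=\sum_{j,k}\|Z_k^{\mathsf T}Z_j\|^2\le5m/3$. The inequality $(\operatorname{tr}S)^2\le(N-1)\operatorname{tr}S^2$ gives $m\le5(N-1)/3$, a contradiction. □

**Remark 2** Without costs, the lower bound $T\ge\Gamma$ is known [5, 12]. The upper bound in [4] is $\|\tilde{\mathbf x}(0)\|/\lambda_1$, where $\lambda_1=\min J(\mathbf z)/\|\tilde{\mathbf z}\|$. On a three-node path with weights $1,\eta$ and initial state $(1,-1,0)$, that bound grows like $1/\eta$ as $\eta\to0$. Theorem 1 gives $1\le T\le3$.

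### Relay systems and their realization by networks

Until Theorem 4, all states are scalar. We first evaluate formulas in a system where influence passes in one direction only.

**Definition 2** A *relay system* on $[0,H]$ is a list of Lipschitz functions $y_0(t)=H-t,\ y_1,\dots,y_M$ with integer initial values, such that

$$\dot y_k=\sum_{j<k}\alpha_{kj}\operatorname{sgn}y_j\qquad(1\le k\le M),\tag{10}$$

$$\operatorname{meas}\{t\in[0,H]:|y_k(t)|\le u\}\le2Hu\qquad(0\le k\le M,\ u>0).\tag{11}$$

The $\alpha_{kj}$ are integers, and for each $k\ge1$ they are not all zero.

A Lipschitz function is *available* if its initial value is an integer and its derivative is an integer combination of the $\operatorname{sgn}y_j$. Integer affine combinations of available functions are available. Constant terms in a derivative are supplied by $\operatorname{sgn}y_0=1$. An available function that satisfies (11) and has a nonzero coefficient can be appended to the list.

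**Lemma 3** *Let $H\ge4$ and $\Pi\ge4$ be powers of two, and let $t_0$ be an integer. The triangular wave*

$$\Lambda_{\Pi,t_0}(t)=\operatorname{dist}(t,t_0+\Pi\mathbb Z)$$

*can be made available by appending at most $2\log_2H-1$ new variables.*

**Proof** If $\Pi\ge2H$, the wave has at most one corner in $(0,H)$. Its derivative is then $\pm\operatorname{sgn}(t-t')$ for an integer $t'$, and we append $t-t'$.

Otherwise, first make $\Lambda=\Lambda_{2\Pi,\,t_0+\Pi/4}$ available. The wave $\Lambda_{\Pi,t_0}$ increases exactly when $\Lambda<\Pi/4$ or $\Lambda>3\Pi/4$. Hence

$$\dot\Lambda_{\Pi,t_0}=1-\operatorname{sgn}(\Lambda-\Pi/4)+\operatorname{sgn}(\Lambda-3\Pi/4),$$

and it suffices to append $\Lambda-\Pi/4$ and $\Lambda-3\Pi/4$.

The period is doubled at most $\log_2H-1$ times. Each new variable is affine with slope $\pm1$ between consecutive integers, so (11) holds. □

A variable in (10) cannot reset itself. We therefore erase intermediate results by computing them again with the opposite sign, as in reversible computation [2].

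**Lemma 4** *Given $\Psi$ as in Proposition 3, one can compute in polynomial time the coefficients and initial values of a relay system on $[0,H]$, $H=4^{q+1}$, with the following properties. If $\Psi$ is false, then $y_M=-1$ on $[0,H]$. If $\Psi$ is true, then $y_M=1$ on $[H/2+1,H]$.*

**Proof** Define $\psi_0=\psi$ and $\psi_k(b_{k+1},\dots,b_q)=\neg\exists b_k\,\psi_{k-1}$. Since $q$ is even, $\psi_q$ is the truth value of $\Psi$.

*Step 1: a periodic program.* The registers are $b_1,\dots,b_q,r_{-1},r_0,\dots,r_q$, in this order, and all start at zero. An instruction fires at the times $t_0+\Pi\mathbb Z$. It adds $\ell^+$ to one register, or subtracts $\ell^+$ from it, where $\ell$ is an integer affine form in earlier registers. Put $\Pi_k=4^{k+1}$ and use these instructions:

1. For $1\le k\le q$, with period $\Pi_k$: add $1$ to $b_k$ at time $\Pi_k/4$, and subtract $1$ at time $3\Pi_k/4$.
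2. For each clause, with period $4$: add $(1-\lambda)^+$ to $r_{-1}$ at time $1$, and subtract it at time $3$. Here $\lambda$ is the sum of the literals of the clause, each written as $b_k$ or $1-b_k$.
3. For $0\le k\le q$, with period $4\Pi_k$: add $(1-r_{k-1})^+$ to $r_k$ at times $\Pi_k/2$ and $3\Pi_k/2$, and subtract it at times $5\Pi_k/2$ and $7\Pi_k/2$.

The $b_k$ change at multiples of $4$, and $r_{-1}$ changes at odd times. For $k\ge0$, $r_k$ changes at odd multiples of $\Pi_k/2$. So no register is read and changed at the same time. Nothing fires at $0$ or $H$.

Call $(i\Pi_k,(i+1)\Pi_k)$ a *$k$-block*. On it, $b_{k+1},\dots,b_q$ are constant. We claim that

$$(1-r_{k-1})^+=\psi_k(b_{k+1},\dots,b_q)\quad\text{at the midpoint of every }k\text{-block}.\tag{12}$$

For $k=0$, the register $r_{-1}$ counts the violated clauses at the midpoint and then returns to zero.

For $k\ge1$, the register $b_k$ takes the values $0,1,1,0$ on the four quarters of the block. Let $v_0$ and $v_1$ be the values of $\psi_{k-1}$ for $b_k=0$ and $b_k=1$. By induction, $r_{k-1}$ receives the increments $v_0,v_1,-v_1,-v_0$ at the midpoints of the quarters. It thus vanishes at both ends of the block and equals $v_0+v_1$ at the midpoint. This proves (12).

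In particular, $r_q$ changes from $0$ to $\psi_q$ at time $H/2$. On $[0,H]$ all registers are nonnegative and $b_k\in\{0,1\}$, so every form $\ell$ takes integer values at most $1$.

*Step 2: continuous time.* Spread each jump at an integer time $i$ linearly over $[i-\frac14,i+\frac14]$. The inequality $\ell\le1$ is preserved. For an instruction $I$ with data $\ell,t_0,\Pi$, put

$$y_I=\ell-4\Lambda_{\Pi,t_0}.$$

At distance at least $1/2$ from the firing times, $y_I\le-1$. Within distance $1/2$ of a firing time, $\ell$ is a constant integer and $y_I$ has slopes $\pm4$. So $y_I$ satisfies (11). Moreover, $y_I>0$ exactly within distance $1/4$ of those firing times at which $\ell=1$.

Consequently each register $r$ satisfies

$$\dot r=\sum_I\pm(1+\operatorname{sgn}y_I),$$

where the sum runs over the instructions that change $r$, with their signs.

Treat the registers in order. For each instruction of the current register, make its wave available by Lemma 3 and append $y_I$. The register is then available. Finally, append $y_M=2r_q-1$, which satisfies (11).

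New variables are used for each wave and each instruction, so every row of coefficients is nonzero. There are $O(q)$ variables per instruction. Their coefficients and initial values are read from the instructions, without running the program. □

We now realize a relay system with $M\ge1$ by an undirected network without costs. Decreasing weights suppress the backward influence, as in [18, 19]. Negative coefficients are handled by mirror copies, as in dual-rail logic [10].

Add an index $M+1$, with $y_{M+1}(0)=0$, $\alpha_{M+1,0}=\alpha_{M+1,M}=1$ and all other $\alpha_{M+1,j}=0$. Put

$$A=\sum_{k,j}|\alpha_{kj}|,\qquad B=\max_k|y_k(0)|+2AH.$$

Let $\varepsilon$ be the largest power of two with $(9AH)^MB\varepsilon\le1/8$. The *core* has $\nu=2M+4$ agents $k^+,k^-$, $0\le k\le M+1$, with initial states $x_{k^\pm}(0)=\pm\varepsilon^ky_k(0)$. Its edges are:

- $\{0^+,0^-\}$, of weight $1$;
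- $\{k^+,j^+\}$ and $\{k^-,j^-\}$, of weight $\varepsilon^k\alpha_{kj}$, when $\alpha_{kj}>0$;
- $\{k^+,j^-\}$ and $\{k^-,j^+\}$, of weight $\varepsilon^k|\alpha_{kj}|$, when $\alpha_{kj}<0$.

This graph is connected, and its total weight is at most $1+2\varepsilon A\le2$.

**Lemma 5** *The solution of (4) on the core has the form $x_{k^\pm}=\pm\varepsilon^kz_k$. On $[0,H]$,*

$$|z_k-y_k|\le\tfrac18\quad(k\le M),\qquad\varepsilon|z_{M+1}|\le\tfrac18 .$$

*For the relay system of Lemma 4, $z_{M+1}=0$ on $[0,\infty)$ if $\Psi$ is false, and $z_{M+1}\ge1$ on $[3H/4,3H/4+1]$ if $\Psi$ is true.*

**Proof** The orthogonal map $(x_{k^+},x_{k^-})\mapsto(-x_{k^-},-x_{k^+})$ preserves $J$ and the initial state. The stated form follows from uniqueness. Equation (4) gives

$$\dot z_0\in-\mathrm{Sgn}(z_0)+[-\varepsilon A,\varepsilon A],$$

$$\dot z_k\in\sum_{j<k}\alpha_{kj}\,\mathrm{Sgn}\big(z_j-\operatorname{sgn}(\alpha_{kj})\varepsilon^{k-j}z_k\big)+[-\varepsilon A,\varepsilon A].\tag{13}$$

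The intervals account for edges to higher indices. Hence $|\dot z_k|\le2A$ at all times, and $|z_k|\le B$ on $[0,H]$. In particular, $\varepsilon|z_{M+1}|\le1/8$ there.

Put $e_k=(9AH)^kB\varepsilon$. We show by induction that $|z_k-y_k|\le e_k$ on $[0,H]$. The function $z_0$ has slope within $\varepsilon A$ of $-1$ until it reaches zero, and it stays at zero afterwards. This gives the case $k=0$. It also shows that $z_0\ge0$ always, and that $z_0=0$ for $t\ge H+2\varepsilon AH$.

Let $1\le k\le M$. Whenever $|y_j|>2e_{k-1}$, the $j$th term in (13) equals $\alpha_{kj}\operatorname{sgn}y_j$. By (11),

$$|z_k-y_k|\le2A\cdot4He_{k-1}+\varepsilon AH\le e_k .$$

Since $e_M\le1/8$, the first assertion follows.

The last index has no edges to higher indices, so

$$\dot z_{M+1}\in\mathrm{Sgn}(z_0-\varepsilon^{M+1}z_{M+1})+\mathrm{Sgn}(z_M-\varepsilon z_{M+1}).\tag{14}$$

If $z_{M+1}<0$, the first term is $1$ and $\dot z_{M+1}\ge0$. Hence $z_{M+1}\ge0$ always.

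Suppose $\Psi$ is false. Up to time $H+2\varepsilon AH$ we have $z_M\le-7/8+4\varepsilon A^2H<0$, and afterwards $z_0=0$. So whenever $z_{M+1}>0$, one term in (14) is $-1$ and $\dot z_{M+1}\le0$. Therefore $z_{M+1}\equiv0$.

Suppose $\Psi$ is true. On $[H/2+1,H-1]$, both $z_0$ and $z_M$ are at least $7/8$, so $\dot z_{M+1}=2$. The claim follows because $H\ge64$. □

### Hardness of estimating the consensus time

We first record what direct simulation achieves.

**Proposition 4** *Fix a rational $\theta\in[0,1)$, and consider networks with scalar states and linear costs that satisfy Assumption 1. For $0<\omega<1$, the time $T$ can be computed with relative error at most $\omega$ in time polynomial in the input length, $a_\Sigma/a_{\min}$ and $1/\omega$. The space used is polynomial in the input length and $\log(1/\omega)$.*

**Proof** Subtracting the averages from $\mathbf x(0)$ and from the constant vector $\boldsymbol\xi$ does not change $T$. After rescaling time and space, we may assume $a_\Sigma=1$ and $\max_i|x_i(0)|=1$. Put $W=N/((1-\theta)a_{\min})$. Then $1/3\le T\le W$ by (6), and all subgradients of $h$ have norm at most $3$.

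Let $X(t)$ be the Euler polygon with step $\Delta$, using $s_{ij}=\operatorname{sgn}(x_j-x_i)$. It stays within $3\Delta$ of its last node. Monotonicity of $\partial h$ therefore gives $\frac12\frac d{dt}\|X-\mathbf x\|^2\le18\Delta$, so $\|X(t)-\mathbf x(t)\|\le6\sqrt{\Delta t}$.

Take $e=\omega/(6W)$ and $\Delta=e^2/(72W)$. Let $\hat t$ be the first grid time at which $\|X\|\le e$. Then $\hat t\le T+\Delta$ and $\|\mathbf x(\hat t)\|\le2e$. By (6), $T-\hat t\le2We$. Thus $|\hat t-T|\le\omega/3\le\omega T$.

There are at most $2W/\Delta$ steps. The iterates are bounded and have a common denominator of polynomial length, and only the current one is stored. □

**Theorem 3** *Fix a rational $\theta\in[0,1)$ and $\delta\in(0,1)$. For weighted networks with scalar states and linear costs satisfying Assumption 1, it is PSPACE-complete to distinguish between*

$$T\le1\qquad\text{and}\qquad T>\rho^{\,N-N^\delta}.$$

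*This holds even when the maximum degree is three and the costs sum to zero. For $\theta=0$ it holds without costs.*

**Proof** Membership in PSPACE follows from Proposition 4. For hardness, take a formula $\Psi$ and build the core from Lemma 4. By (6), its consensus time is at most $\nu B\varepsilon^{-M-1}$. Let $T_0$ be the least power of two that is at least this number.

*Step 1: reducing the degree.* Replace each core agent $i$ by a path of $\nu$ copies $(i,j)$, indexed by the core agents $j$. Give the path edges weight $4\nu$, and start every copy at $x_i(0)$. Replace each core edge $\{i,j\}$ by the edge $\{(i,j),(j,i)\}$ of weight $\nu a_{ij}$.

We claim that $x_{(i,j)}=x_i$ solves (4) on the new graph. With the same $s_{ij}$ as before, the external forces on the copies of $i$ have mean $\dot x_i$, and their absolute values sum to at most $2\nu$. To give all copies the velocity $\dot x_i$, each path edge must carry a partial sum of the deviations from this mean. These sums are at most $4\nu$ in absolute value, so admissible selections exist.

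*Step 2: attaching a tail.* Let $o=(M+1)^+$ and $p_0=(o,o)$. The agent $p_0$ has degree at most two. Put

$$N=(\nu^2+\log_2T_0)^{\lceil1/\delta\rceil},\qquad K=N-\nu^2,\qquad t_1=\frac{3H}4,\qquad w=\frac{\varepsilon^{M+1}}{8H}.$$

Attach a tail of length $K$ at $p_0$, with initial states zero. Let $\eta$ be the largest power of two that satisfies the third hypothesis of Lemma 2 with $\omega=1$. The resulting network has $N$ agents, maximum degree three and average zero. It satisfies Assumption 1 and is constructed in polynomial time.

*Step 3: $\Psi$ is false.* Without the tail, $x_{p_0}\equiv0$ by Lemma 5. Extend this solution by zero on the tail, and take the selection $-\theta$ from each $\mathrm{Sgn}$ in (9). Every tail edge then cancels its own cost term, so the extension solves (4). By uniqueness, $T\le T_0$.

*Step 4: $\Psi$ is true.* The tail and its cost exert a force of size at most $2w$ on $p_0$. By Proposition 1, on $[0,H]$ the copies of the core agents differ from the solution in Step 1 by at most $2wH=\varepsilon^{M+1}/4$. On the same interval, (9) gives $|x_{p_1}|\le4wH=\varepsilon^{M+1}/2$. Lemma 5 now yields

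$$x_{p_0}\ge\tfrac34\varepsilon^{M+1}>x_{p_1}\quad\text{on }[t_1,t_1+1].$$

It also shows that all copies of $0^+$ are positive on $[0,t_1]$.

Let $\mathcal W$ consist of the tail agents and the copies of $o$. We claim that their states are nonnegative on $[0,t_1]$. Put $U(t)=\{i\in\mathcal W:x_i(t)<0\}$. The derivative of $\sum_{i\in\mathcal W}\min\{x_i,0\}$ is the total force on $U(t)$. It suffices to show that this force is nonnegative.

Count each tail cost term together with its edge. Then edges inside $U(t)$ contribute zero. Edges from $U(t)$ to $\mathcal W\setminus U(t)$ pull upward, since $\theta<1$.

Exactly two edges leave $\mathcal W$, both of weight $\nu\varepsilon^{M+1}$. The first leads to a copy of $0^+$, and pulls upward whenever its endpoint lies in $U(t)$. If the endpoint of the second lies in $U(t)$, then either all copies of $o$ lie in $U(t)$, or a path edge of weight $4\nu$ leaves $U(t)$. In both cases its possible downward force is compensated. This proves the claim.

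Hence $\zeta_j(t_1)\ge0$ for all $j$. Lemma 2 with $\gamma=0$ gives

$$T>\rho^K=\rho^{N-N^\delta}\rho^{N^\delta-\nu^2}\ge\rho^{N-N^\delta}\,T_0 .$$

*Step 5: scaling.* Since $h$ is positively homogeneous, $\mathbf x(T_0t)/T_0$ is again a solution. Dividing the initial state by $T_0$ thus divides $T$ by $T_0$, which completes the reduction. The scaled initial state has norm at most $\nu B/T_0\le1$. □

**Corollary 2** *For the networks of Theorem 3, no polynomial-time algorithm estimates $T$ within the factor $\rho^{N-N^\delta}$, unless $\mathrm P=\mathrm{PSPACE}$. Moreover, consider any class of polynomial-size certificates that can be checked in polynomial time and prove valid upper bounds on $T$. Unless $\mathrm{NP}=\mathrm{PSPACE}$, some networks have no such certificate within that factor.*

**Proof** In the reduction, an estimate within this factor is at most $\rho^{N-N^\delta}$ exactly when $\Psi$ is false. Computing it would decide $\Psi$. Guessing and checking a certificate would place the set of false formulas in NP. □

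**Remark 3** Theorems 1 and 3 have the same base $\rho$ for every rational margin $\theta$. In the hard instances every consensus state is optimal, and the limit is known to be zero. The difficulty lies entirely in the transient created by the penalty. Scalar networks embed in $\mathbb R^n$ along a coordinate axis, so the hardness holds in every dimension.

## Applications

### Number of switching events

The total variation flow on a graph is piecewise affine [12]. Subgradient flows of linear programs also have finitely many pieces and can be computed piece by piece [13], although steepest descent methods for general linear programs can need exponentially many steps [17]. The next result shows that a weighted consensus term alone can produce exponentially many pieces.

**Corollary 3** *For every integer $q\ge2$, there is a weighted network of $N=4q+4$ scalar agents without costs in which $x_i-x_j$ changes sign at least $2^{N/4-2}$ times on one edge $\{i,j\}$.*

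**Proof** Take $H=2^q$. The construction in Lemma 3 makes $\Lambda_{4,0}$ available with $2q-1$ variables. Append $y_M=\Lambda_{4,0}-1$, so that $M=2q$, and build the core.

At the times $0,2,4,\dots,H$, the values of $y_M$ alternate between $-1$ and $1$. By Lemma 5, $z_M-\varepsilon z_{M+1}$ is within $1/4$ of $y_M$. Hence the edge $\{M^+,(M+1)^+\}$ has at least $H/2=2^{N/4-2}$ sign changes. □

An exact implementation that communicates at every sign change can therefore need exponentially many messages, although it has no Zeno behavior.

### Least absolute deviation problem

We return to (3) with equal edge weights $\sigma^2$. As in Example 2 of [16], all agents have the same Least Absolute Deviation cost. We take

$$f_i(x)=\|Dx\|_1,\qquad g_i(x)=\|x\|-2,\qquad x\in\mathbb R^n.$$

The function $h$ is then Lipschitz, with some constant $L_h$. Let $\Omega$ contain the closed ball of radius $2+L_h$ about the origin.

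**Theorem 4** *Fix a connected unweighted communication graph and $\sigma>0$. In the setting above, let all agents start at the same point of the unit ball. Then (3) has a unique solution. Given $D$ and the initial point, it is PSPACE-hard to distinguish between these cases:*

1. *the agents are at an optimal solution of (2) at time $1$;*
2. *they reach no optimal solution by time $2^{n^{1/5}}$.*

*This holds even if $D$ has entries in $\{-1,0,1,2\}$ and at most three nonzero entries in each row.*

**Proof** Let $F(x)=\|Dx\|_1$, and let $X(t)$ solve $\dot X\in-\partial F(X)$ from the given point. Since $\frac12\frac d{dt}\|X\|^2=-F(X)\le0$, it stays in the unit ball. Letting every agent follow $X$, with $s_{ij}=0$, solves (4).

While all agents lie in the ball of radius $2$, the projection in (3) is inactive. By Proposition 1, this common trajectory is therefore the unique solution of (3). It remains to choose $D$.

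Take an instance from the proof of Theorem 3 with $\theta=0$ and $\delta=1/2$. Denote its number of agents by $m$, its edge set by $E$ and its solution by $u(t)$. Its weights are dyadic. They have $O(m^2)$ binary digits, because $\log(1/w)$, $\log(1/\eta)$ and $K$ are all $O(m)$.

Divide the weights and the initial state by the same power of two, so that every weight has a binary expansion $a_e=0.d_{e,1}\dots d_{e,s}$ with $s=O(m^2)$. This does not change $T$.

Define a vector $v$ with coordinates $v_*=1$ and $v_{e,l}=0.d_{e,l}\dots d_{e,s}$, for $e\in E$ and $1\le l\le s$. It satisfies

$$2v_{e,l}-v_{e,l+1}-d_{e,l}v_*=0,$$

where the term $v_{e,s+1}$ is omitted. Write these equations as $Gv=0$. Deleting the column of $v_*$ from $G$ leaves twice the identity minus a matrix of operator norm at most one. Hence $\ker G=\mathbb Rv$ and $\|G^{\mathsf T}\mu\|\ge\|\mu\|$ for all $\mu$.

Let $X=\mathrm{col}(X_1,\dots,X_m)$, where each block is indexed like $v$, and put

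$$F(X)=\sum_{e=\{i,j\}\in E}\big|(X_i)_{e,1}-(X_j)_{e,1}\big|+2\sum_{i=1}^m\|GX_i\|_1 .$$

Listing the rows of each copy of $G$ twice writes $F$ as $\|DX\|_1$, with $D$ of the required form. We claim that

$$X_i(t)=\frac{u_i(t)}{\|v\|^2}\,v$$

solves $\dot X\in-\partial F(X)$.

Let $s_{ij}$ be the selections in (4) for $u$. Let $\chi_i$ have the entry $-s_{ij}$ at position $(e,1)$ for each edge $e=\{i,j\}$, and zeros elsewhere. These vectors form a subgradient of the first sum in $F$. They satisfy $\langle\chi_i,v\rangle=-\dot u_i$. Since the degree is at most three, $\|\chi_i\|\le\sqrt3$. The orthogonal decomposition

$$\chi_i=-\frac{\dot u_i}{\|v\|^2}\,v+G^{\mathsf T}\mu_i$$

therefore has $\|\mu_i\|\le2$. As $GX_i=0$, the vector $-G^{\mathsf T}\mu_i$ is a subgradient of $2\|G\cdot\|_1$ at $X_i$. Finally, $\chi_i-G^{\mathsf T}\mu_i=-\dot X_i$, which proves the claim.

We have $\|X(0)\|\le\|u(0)\|\le1$. The minimum of $F$ is zero, and $F(X(t))=0$ exactly when $u(t)$ is at consensus. So $X(t)$ is optimal exactly when $t\ge T$.

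The dimension is $n=m(1+s|E|)=O(m^4)$. Thus $m-\sqrt m\ge n^{1/5}$ for large $m$, which can be ensured by adding dummy variables to $\Psi$. Theorem 3 completes the proof. □

**Remark 4** These optimization problems are easy, since the origin is always a solution. Theorem 4 concerns the time that the neurodynamic approach needs to solve them. It shows that small integer coefficients do not make this time predictable.

## Conclusion

We studied the consensus time of exact penalty networks with an inactive set constraint. For scalar states on weighted graphs, a linear program estimates this time within $\rho^{N-1}-1$, where $\rho=2/(1-\theta)$. For rational $\theta$, the factor $\rho^{N-N^\delta}$ is already PSPACE-hard. The same construction gives exponentially many switching events, and hardness of estimating the convergence time for Least Absolute Deviation problems.

Three questions remain open. For vector states, the best base lies between $\rho$ and $16\rho^2$. We do not know whether the hardness persists on planar graphs. It would also be useful to have an analogue of Theorem 1 when the projection in (3) is active.
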